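# Three Speeds of $\chi^2$ Self-Play: Tight Rates for the Last, Best and Averaged Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play finetuning can be viewed as adversarial imitation. Li et al. (2026) use this view to prove an $O(K^{-1/2})$ duality gap after $K$ rounds and to motivate a mixed $\chi^2$ reward regularizer. We determine how fast self-play with this regularizer is in the worst case. We study the two-stage scheme with exact expectations and a best-responding reward player, over convex reward classes that have bounded range and are closed under prompt-dependent baselines. For a fixed normalized step size $\eta\le1$ and bounded initial KL divergence, the worst-case imitation gap is $\Theta(K^{-1/2})$ for the last policy, $\Theta(K^{-2/3}(\log K)^{-1/3})$ for the best policy, and $\Theta(K^{-4/5})$ for the averaged policy. The bounds are also tight in the step size and the initial divergence, and no reweighting of the iterates improves the exponent $4/5$. The lower bounds concern this algorithm. They use horizon-dependent instances with at most three responses per prompt.

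## 1 Introduction

Self-play finetuning trains a language model to favor demonstrations over its own earlier outputs (Chen et al., 2024). Li et al. (2026) interpret it as a game between a policy and a regularized reward. Their method, SPIF, penalizes the squared reward under an equal mixture of expert and model responses.

In their analysis, this penalty matters only because it bounds the reward. The resulting guarantee is the usual $O(K^{-1/2})$ rate of mirror descent for averaged iterates, and last-iterate convergence is left open. A quadratic penalty also supplies curvature, so one might hope for a rate of $1/K$. We therefore ask:

> *How much faster than $K^{-1/2}$ can self-play with the mixed $\chi^2$ regularizer be?*

We answer this for the exact two-stage scheme, under Assumption 3.1 on the reward class. Let $\eta\le1$ be the normalized step size, let $T=\eta K$, and let $D\in[1,T]$ bound the initial KL divergence. Table 1 gives the answer.

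| Output | Worst-case imitation gap, up to absolute constants | For fixed $D,\eta$ |
|---|---|---|
| Last policy | $\sqrt{D/T}$ | $K^{-1/2}$ |
| Best policy | $D\,T^{-2/3}(D+\log T)^{-1/3}$ | $K^{-2/3}(\log K)^{-1/3}$ |
| Averaged policy, or best mixture of iterates | $D\,T^{-2/3}(D+T^{2/5})^{-1/3}$ | $K^{-4/5}$ |

**Table 1: Overview of the rates.** Each row is an upper bound together with a matching lower bound.

We make three contributions.

- We prove the upper bounds in Table 1. They do not depend on the size of the reward class, and they include a last-iterate guarantee.
- We prove matching lower bounds. In particular, the duality-gap exponent of this scheme improves from $1/2$ to $4/5$ and no further.
- We give a realization lemma that makes the algorithm follow a prescribed trajectory exactly. It exposes the obstruction: penalties on expert responses that the model rarely generates can stop the reward player from using a reward that distinguishes the model from the expert.

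## 2 Related Works

**Self-play and regularized imitation.** The adversarial view of imitation is developed by Abbeel and Ng (2004) and Ho and Ermon (2016). Quadratic reward penalties appear in IQ-Learn (Garg et al., 2021). The mixed penalty is that of LS-IQ (Al-Hafez et al., 2023), which Li et al. (2026) bring to self-play. Liao et al. (2026) study Rényi objectives and their fixed points.

The closest subsequent result is due to Zhou et al. (2026). For a different algorithm with the mixed penalty, they bound a *regularized* saddle-point gap by $\widetilde O(1/K+1/N)$ from $N$ demonstrations. They point out that this rate does not directly transfer to the unregularized gap. In our setting the regularized value also decays as $O(1/K)$, and Table 1 shows how much of that speed transfers.

**Learning in games.** The KL potential argument for multiplicative weights goes back to Freund and Schapire (1999). Against an unregularized best response, a fixed step size suffers $\Omega(\sqrt K)$ regret (Syrgkanis et al., 2015). Optimistic algorithms attain $O(1/K)$ for averages (Rakhlin and Sridharan, 2013). Our lower bound shows that the mixed penalty cannot replace optimism. Separations between notions of iterate convergence are known for optimistic dynamics (Golowich et al., 2020; Cai et al., 2025). We know of no earlier tight rates for the dynamics studied here.

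**Instances built from trajectories.** Choosing a trajectory first and an instance afterwards is the principle of convex interpolation (Rockafellar, 1970; Taylor et al., 2017; Goujaud et al., 2023). We pass from adjacent to global optimality conditions by the single-crossing argument of mechanism design (see Rochet, 1987). A similar sign argument is used for gradient descent in arXiv:2612.21818. Our task is to generate the required gradients from policies within a KL budget.

## 3 Preliminaries

Prompts $x$ are drawn from a fully supported distribution $\rho$ on a finite set, and each prompt has finitely many responses $y$. The expert is $\pi^\star$. The reference policy $\pi^{\rm ref}$ has full support. Expectations $\mathbb E_\pi$ and KL divergences include the average over prompts. Define
$$J(\pi,r)=\mathbb E_{\pi^\star}r-\mathbb E_\pi r,\qquad \mathrm{Gap}(\pi)=\sup_{r\in\mathcal R}J(\pi,r).$$
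The *range* of $r$ is $\max_{x,y,y'}|r(x,y)-r(x,y')|$. A *baseline* is a function of $x$ alone. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

**Assumption 3.1 (Reward class).** The class $\mathcal R$ is closed and convex, contains $0$, and is closed under adding baselines. Each member has range at most $1$.

Baselines affect neither $J$ nor the policy update below. Allowing them lets the reward player center its reward.

**Two-stage $\chi^2$ self-play.** Starting from $\pi_1=\pi^{\rm ref}$, the algorithm computes
$$r_k=\operatorname*{argmax}_{r\in\mathcal R}\Phi_k(r),\qquad \pi_{k+1}(y|x)\propto\pi_k(y|x)e^{\eta r_k(x,y)},\tag{1}$$
where
$$\Phi_k(r)=J(\pi_k,r)-\tfrac12\|r\|_k^2,\qquad \|r\|_k^2=\mathbb E_{\pi^\star}r^2+\mathbb E_{\pi_k}r^2 .$$
The maximizer is unique by strong concavity. We write $V_k=\Phi_k(r_k)$ for the regularized value and $\bar\pi=\frac1K\sum_{k\le K}\pi_k$ for the averaged policy.

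**Relation to SPIF.** Scheme (1) is the two-stage iteration of Li et al. (2026, Eq. 2) with the identity link, the balanced mixed penalty, and no separate proximal term on the reward. For penalty strength $c$, KL weight $\beta$ and reward range $1/c$, rescaling the reward gives (1) with $\eta=1/(c\beta)$.

The proximal term in their practical loss (their Eq. 4) is itself a multiple of the mixed penalty. It changes $c$ to $c(1+\zeta/(2\beta^2))$. Their values $c=2$ and $\beta=\zeta=10^{-3}$ then correspond to $\eta\approx0.998$.

## 4 A Sharper Game-Theoretic Analysis

Throughout, $0<\eta\le1$, $T=\eta K$ and $1\le D\le T$. Put
$$\varepsilon(L)=\frac{D}{(T^2L)^{1/3}} .$$

**Theorem 4.1 (Upper bounds).** Suppose Assumption 3.1 holds and $D_{\rm KL}(\pi^\star\|\pi^{\rm ref})\le D$. Then the iterates of (1) satisfy:

- (a) $\mathrm{Gap}(\pi_K)\lesssim\sqrt{D/T}$.
- (b) $\min_{k\le K}\mathrm{Gap}(\pi_k)\lesssim\varepsilon(D+\log T)$. The same bound holds for the mean of $\mathrm{Gap}(\pi_k)$ over $K/2<k\le K$.
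- (c) $\mathrm{Gap}(\bar\pi)\lesssim\varepsilon(D+T^{2/5})$.

**Remark 4.2.** The proof, in Appendix A, rests on two facts. First, $V_k$ is nonincreasing, even though the penalty changes with the policy. Second, the reward can vary substantially within a window of rounds only if $V_k$ drops across that window. A nearly constant reward must be small, since otherwise it would move the log-probabilities further than the KL budget allows.

## 5 Matching Lower Bounds

**Theorem 5.1 (Lower bounds).** For every $\eta,K,D$ as above, each statement below holds for the iterates of (1) on some instance. The instance satisfies Assumption 3.1, has at most three responses per prompt, and has $D_{\rm KL}(\pi\|\pi^{\rm ref})\le D$ for every policy $\pi$.

- (a) $\mathrm{Gap}(\pi_K)\gtrsim\sqrt{D/T}$.
- (b) $\mathrm{Gap}(\pi_k)\gtrsim\varepsilon(D+\log T)$ for every $k\le K$.
- (c) $\mathrm{Gap}(\pi)\gtrsim\varepsilon(D+T^{2/5})$ for every convex combination $\pi$ of $\pi_1,\dots,\pi_K$.

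The proof is in Appendix B. We next apply both theorems to the criterion of Li et al. (2026),
$$\mathrm{DualGap}=\sup_{r\in\mathcal R}J(\bar\pi,r)-\inf_{\pi\in\Pi}J(\pi,\bar r),\qquad \bar r=\frac1K\sum_{k\le K}r_k .$$

**Corollary 5.2.** Consider instances satisfying Assumption 3.1, with comparator classes $\Pi\ni\pi^\star$ such that $\sup_{\pi\in\Pi}D_{\rm KL}(\pi\|\pi^{\rm ref})\le D$. The worst-case duality gap of (1) is $\Theta(\varepsilon(D+T^{2/5}))$. For $D\le T^{2/5}$, this is $\Theta(DT^{-4/5})$.

*Proof.* Up to a baseline, $T\bar r=\log(\pi_{K+1}/\pi_1)$. The expectation of this log-ratio under $\pi$ is at most $D_{\rm KL}(\pi\|\pi_1)$. Its expectation under $\pi^\star$ is nonnegative by Lemma A.1. Hence $0\le-\inf_\Pi J(\pi,\bar r)\le D/T$. Now apply part (c) of both theorems. ∎

**Remark 5.3.** Li et al. state their diameter as $\max_{\pi\in\Pi}D_{\rm KL}(\pi^\star\|\pi)$. On our hard instances this is also at most $D$ when $\Pi$ is the convex hull of $\pi^\star$ and the iterates, by Lemma A.1.

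**Remark 5.4 (Where the exponents come from).** A budget $D$ allows expert mass $\nu=D/L$ on responses of model probability $e^{-\Theta(L)}$. Their rewards can oscillate with amplitude $\xi=L/\tau$ on time scale $\tau$. If $L\gtrsim\log T$, this has almost no effect on what the model generates. Through the cross term of the penalty, however, it can hide an imitation gap of order $\nu\xi=D/\tau$.

Forcing the oscillation costs $T^2\nu\xi^2/\tau$ in KL divergence, which gives $\tau^3=T^2L$. To hide the *same* distinguishing reward in every round, we also make the likely responses oscillate. This costs a further $T^2\nu/\tau^2$ and requires $L\gtrsim T^{2/5}$.

**Remark 5.5 (Step size).** All three rates decrease with $T$, so $\eta=1$ is optimal in $(0,1]$ up to constants. Much larger steps are unstable. Take one binary prompt, a uniform expert, and all rewards of range at most $1$. The log-odds then evolve as $z\mapsto(1-\eta/2)z+o(z)$, so the expert is a repelling fixed point for $\eta>4$.

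## 6 Conclusion

Exact two-stage self-play with the mixed $\chi^2$ penalty has worst-case exponents $1/2$, $2/3$ and $4/5$ for its last, best and averaged policies. The curvature of the penalty yields last-iterate convergence and a faster average. Its cross terms keep every mixture of iterates from attaining $1/K$ in the worst case.

## Limitations

We assume exact expectations and exact updates. We do not analyze the single-stage SPIF loss, which drops the partition function, or a proximal term centered at $r_{k-1}$. The step size is constant within a run and at most $1$. The lower bounds apply to scheme (1), and their reward classes depend on $\eta,K,D$ and need not be symmetric. Particular classes may converge faster.

## A Proof of Theorem 4.1

Let $P$ and $Q_k$ denote expectation over responses under $\pi^\star$ and $\pi_k$ at a given prompt. Let $\mathbb E$ average over prompts. At each prompt define
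$$a_k=Q_kr_k,\qquad b_k=\eta^{-1}\log Q_ke^{\eta r_k},\qquad \sigma_k^2=Q_k(r_k-a_k)^2,$$
and put $S_k=\mathbb E\sigma_k^2$.

Optimality over baselines gives $Pr_k=-a_k$. Since $r_k$ has range at most $1$, and $e^z\le1+z+\frac34z^2$ for $|z|\le1$,
$$|r_k|\le1,\qquad |a_k|\le\tfrac12,\qquad 0\le b_k-a_k\le\tfrac34\eta\sigma_k^2\le\tfrac3{16}.\tag{2}$$
First-order optimality of $r_k$ gives, for all $v\in\mathcal R$,
$$\Phi_k(v)+\tfrac12\|v-r_k\|_k^2\le V_k,\tag{3}$$
$$J(\pi_k,v)\le V_k+\mathbb E(P+Q_k)[r_kv].\tag{4}$$
Taking $v=0$ in (3) shows that $S_k\le\|r_k\|_k^2\le2V_k\le2$. When bounding a gap, we may subtract a baseline and assume $|v|\le\frac12$.

### A.1 Key Lemmas

**Lemma A.1 (Descent).** Let $H_k=D_{\rm KL}(\pi^\star\|\pi_k)$. Then $H_k-H_{k+1}\ge\eta V_k/2$. Moreover, $\mathbb EP|\log(\pi^\star/\pi_k)|\le D+2$.

*Proof.* By (2),
$$\frac{H_k-H_{k+1}}\eta=\mathbb E(Pr_k-b_k)\ge V_k+\tfrac12\|r_k\|_k^2-\tfrac34S_k\ge\tfrac12V_k .$$
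Thus $H_k\le D$. The second claim follows from $P[(\log(\pi_k/\pi^\star))_+]\le P[\pi_k/\pi^\star]\le1$. ∎

**Lemma A.2 (Monotonicity).** We have $V_k-V_{k+1}\ge\eta S_k/60$. Consequently, $V_k\le2D/(\eta k)$.

*Proof.* Put $s=1+r_k$, $s'=1+r_{k+1}$ and $s_0=1+b_k$. Let $\ell=\pi_{k+1}/\pi_k=e^{\eta(s-s_0)}$. Apply (3) with $v=r_{k+1}$, and then minimize pointwise over $s'$:
$$V_k-V_{k+1}\ge\tfrac12\mathbb EQ_k\big[(s'-s)^2+(\ell-1)s'^2\big]\ge\tfrac12\mathbb EQ_k\big[s^2(1-1/\ell)\big].$$
Let $\phi(s)=s^2e^{-\eta s}$. Because $Q_ke^{\eta s}=e^{\eta s_0}$,
$$Q_k\big[s^2(1-1/\ell)\big]=Q_k\big[(\phi(s)-\phi(s_0))(e^{\eta s}-e^{\eta s_0})\big].$$

On $[0,2]$ we have $\phi'(s)\ge e^{-2}s(2-s)$, since $\eta\le1$. This lower bound is concave and nonnegative. It is at least $e^{-2}/2$ at $s_0\in[\frac12,\frac{27}{16}]$, so its mean between $s_0$ and $s$ is at least $e^{-2}/4$. Also $|e^{\eta s}-e^{\eta s_0}|\ge\eta|s-s_0|$.

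The last display is therefore at least $\frac14e^{-2}\eta\,Q_k(s-s_0)^2\ge\eta\sigma_k^2/30$. This proves the first claim. The second follows from monotonicity and $\sum_k\eta V_k\le2D$. ∎

A *window* is a set of rounds $\{t,\dots,t+n-1\}$ with $\tau=\eta n\ge8$. It may extend beyond round $K$. In the rest of this appendix, "avg" and bars on $r,a,b,c$ denote averages over the window. Define
$$\Delta=V_t-V_{t+n},\qquad d=\bar r-\bar b=\tau^{-1}\log(\pi_{t+n}/\pi_t),\qquad \kappa=-Q_td\ge0 .$$
The two lemmas give
$$\mathbb EP|d|\lesssim D/\tau,\qquad \operatorname{avg}S_k\lesssim\Delta/\tau.\tag{5}$$

**Lemma A.3 (Window inequality).** For every window,
$$\|\bar r-r_t\|_t^2+\operatorname{avg}\mathbb EP(r_k-\bar r)^2+\mathbb E\kappa\lesssim\Delta .$$

*Proof.* Let $h(z)=z+z^2/2$ and $s_0=1+\bar b\ge\frac12$. Since $\bar r\ge-1$, we have $d\ge-s_0$.

For $A\ge0$ and $z\ge-A$, we have $e^z-1-z\ge z^2/(2+A)$. For $z=-u<0$ this follows from $(2+u)e^{-u}\ge2-u$. Apply it to $z=\tau d$ and use $Q_te^{\tau d}=1$. This gives $Q_td^2\le(s_0+2/\tau)\kappa$, and hence
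$$Q_th(\bar r)=h(\bar b)-s_0\kappa+\tfrac12Q_td^2\le h(\bar b)-\kappa/8 .$$
Convexity of $h$ and (2) give
$$h(\bar b)\le\operatorname{avg}h(b_k)\le\operatorname{avg}\big(Q_kh(r_k)+2\sigma_k^2\big).$$
On the expert side,
$$P[\bar r-\bar r^2/2]=\operatorname{avg}P[r_k-r_k^2/2]+\tfrac12\operatorname{avg}P(r_k-\bar r)^2 .$$
Combining the three displays yields
$$\Phi_t(\bar r)\ge\operatorname{avg}V_k+\tfrac12\operatorname{avg}\mathbb EP(r_k-\bar r)^2+\tfrac18\mathbb E\kappa-2\operatorname{avg}S_k .$$
Now apply (3) in round $t$ with $v=\bar r\in\mathcal R$, and use $\operatorname{avg}V_k\ge V_t-\Delta$ and (5). ∎

### A.2 Detailed Proof

All gaps are at most $1$, so we may assume $T\ge64$.

**Part (a).** By (4) and Cauchy–Schwarz, $\mathrm{Gap}(\pi_K)\le V_K+\sqrt{V_K}$. Apply Lemma A.2.

**Part (b).** Let $L=D+\log T$. Fix $t>K/2$, so that $V_t\le4D/T$. Take the window starting at $t$ with $n=\lceil(T^2L)^{1/3}/\eta\rceil$. Then $8\le\tau\lesssim T$.

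Put $e_t=r_t-a_t$. Since $Pe_t=-2a_t$, inequality (4) gives
$$\mathrm{Gap}(\pi_t)\lesssim V_t+\sqrt{S_t}+\mathbb EP|e_t| .$$
Let $B=\{(x,y):\pi^\star(y|x)>\sqrt T\,\pi_t(y|x)\}$. Lemma A.1 and Markov's inequality give
$$\mathbb EP\mathbf 1_B\lesssim\min\{1,D/\log T\}\lesssim D/L .$$
Outside $B$, a change of measure gives $\mathbb EP[|e_t|\mathbf 1_{B^c}]\le T^{1/4}\sqrt{S_t}$. On $B$ we use the identity
$$e_t=(r_t-\bar r)+Q_t(\bar r-r_t)+d+\kappa .$$
Apply Cauchy–Schwarz to the first two terms, and then use Lemma A.3 and (5):
$$\mathbb EP[|e_t|\mathbf 1_B]\lesssim\sqrt{D\Delta/L}+D/\tau+\Delta .$$
Since $\Delta\le V_t\lesssim D/\tau$, we obtain
$$\mathrm{Gap}(\pi_t)\lesssim T^{1/4}\sqrt{S_t}+\sqrt{D(V_t-V_{t+n})/L}+D/\tau .$$

Now average over $K/2<t\le K$. By Lemma A.2 and telescoping, the mean of $S_t$ is $O(D/T^2)$ and the mean of $V_t-V_{t+n}$ is $O(\tau D/T^2)$. By Jensen's inequality, the mean gap is at most a constant times
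$$\sqrt D\,T^{-3/4}+\frac DT\sqrt{\frac\tau L}+\frac D\tau\lesssim\varepsilon(L).$$
For the first term we used $L\le D(1+\log T)$.

**Part (c).** Fix $v\in\mathcal R$ with $|v|\le\frac12$, and put $c_k=Q_kv$. Consider a window inside $(K/2,K]$. By (4),
$$\operatorname{avg}J(\pi_k,v)\le V_t+\mathbb EP|\bar r|+\operatorname{avg}\mathbb E\sigma_k+\mathbb E\operatorname{avg}(a_kc_k).\tag{6}$$

From $P\bar r=-\bar a$ we get $\bar a+\bar b=-Pd$. Also $0\le\bar b-\bar a\le\operatorname{avg}\sigma_k^2$. By (5), therefore, $\mathbb E|\bar a|$, $\mathbb E|\bar b|$ and $\mathbb EP|\bar r|$ are all $O(D/\tau)$. Again by (5),
$$\operatorname{avg}\mathbb E\sigma_k\lesssim\sqrt{\Delta/\tau}\le\Delta+1/\tau .$$

For the last term of (6), write
$$\operatorname{avg}(a_kc_k)=\bar a\bar c+\operatorname{avg}\big[(a_k-\bar a)(c_k-c_t)\big].$$
Since $a_k-\bar a=-P(r_k-\bar r)$, Lemma A.3 gives $\operatorname{avg}\mathbb E(a_k-\bar a)^2\lesssim\Delta$. By (2),
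$$|c_{k+1}-c_k|=\big|Q_k[(e^{\eta(r_k-b_k)}-1)v]\big|\lesssim\eta\sigma_k .$$
Hence $\mathbb E(c_k-c_t)^2\lesssim\tau^2\operatorname{avg}S_k\lesssim\tau\Delta$. Cauchy–Schwarz now turns (6) into
$$\operatorname{avg}J(\pi_k,v)\lesssim D/\tau+\sqrt\tau\,\Delta .$$

Partition $(K/2,K]$ into windows with between $n_0$ and $2n_0$ rounds, where $n_0=\lceil T^{4/5}/\eta\rceil\le K/2$. Their values of $\Delta$ sum to at most $4D/T$. Thus
$$\sum_{K/2<k\le K}\eta J(\pi_k,v)\lesssim DT^{1/5}+T^{6/5}\cdot\frac DT\lesssim DT^{1/5}.$$
Part (b) bounds the same sum by $O(D^{2/3}T^{1/3})$.

Apply both bounds to the horizons $K_i=\lfloor K/2^i\rfloor$ as long as $\eta K_i\ge\max\{64,D\}$. The remaining initial rounds contribute at most $\max\{64,D\}$. Summing the geometric series and dividing by $T$ gives
$$\mathrm{Gap}(\bar\pi)\lesssim\min\{DT^{-4/5},(D/T)^{2/3}\}\lesssim\varepsilon(D+T^{2/5}).\qquad∎$$

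## B Proof of Theorem 5.1

We allow unnormalized prompt weights $\rho(x)$. The *cost* of an instance is
$$\sum_x\rho(x)\max_y\log\frac1{\pi^{\rm ref}(y|x)},$$
which bounds $D_{\rm KL}(\pi\|\pi^{\rm ref})$ for every $\pi$.

It suffices to build instances of total weight $O(1)$ and cost $O(D)$. Indeed, we can multiply all weights by a small absolute constant and put the remaining probability on a prompt with a single response. This preserves the iterates and changes the gaps by a constant factor.

### B.1 Key Lemma

A *script* consists of weighted prompts, an expert, a fully supported policy $\pi_1$, rewards $f_1,\dots,f_K$, and a finite set $W$ of rewards called *witnesses*. All these rewards have range at most $\frac12$. The scripted policies are $\pi_{k+1}\propto\pi_ke^{\eta f_k}$.

Center $f_k$ by the baseline $\frac12(P+Q_k)f_k$. The derivative of $\Phi_k$ at the centered reward is the linear functional
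$$G_k(u)=\sum_x\rho(x)\Big[(P-Q_k)u-\mathrm{Cov}_P(f_k,u)-\mathrm{Cov}_{Q_k}(f_k,u)-\tfrac12(P-Q_k)f_k\cdot(P-Q_k)u\Big].\tag{7}$$
It vanishes on baselines.

One case will recur. Suppose $y\in\{0,1\}$, the expert answers $1$, the model answers $1$ with probability $q$, and the reward is $wy$. For $u=y$, the bracket in (7) equals
$$\gamma(q,w)=1-q-\tfrac12(1-q^2)w .$$
On $[0,1]^2$, the function $\gamma$ takes values in $[0,1]$ and is $1$-Lipschitz in each argument.

**Lemma B.1 (Realization).** Let $T$ exceed a sufficiently large absolute constant. Let $\Lambda>0$, and let $n$ be an integer with $1/\eta\le n\le K$. Suppose a script has $f_{j+1}=f_j$ for $j<K-n$. Suppose also that, for all indices in range,
$$|G_k(f_{j+1}-f_j)|\le\eta\Lambda,\qquad |(G_{k+1}-G_k)(f_{j+1}-f_j)|\le\eta^2\Lambda,\qquad G_k(f_k)\ge-\eta n\Lambda,\tag{8}$$
and that $G_k(v)\le0$ for all $v\in W$ and $k\le K$.

Then one can add binary prompts of total weight $O(\eta n\Lambda)$ and cost $O(\eta n\Lambda T)$, and choose a class $\mathcal R$ satisfying Assumption 3.1, so that:

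- $\mathcal R$ contains every witness, extended by zero to the new prompts;
- on the original prompts, the first $K$ iterates of (1) are exactly the scripted policies.

*Proof.* We extend $f_k$ to a reward $F_k$ on the enlarged prompt set. Let $\widehat G_k$ be the corresponding functional (7). Put $E_j=F_{j+1}-F_j$ and $d_{jk}=\min\{1,\eta|k-j|\}$. We will arrange that
$$\widehat G_j(E_j)=0,\qquad I_{jk}:=\operatorname{sgn}(k-j)\,(\widehat G_k-\widehat G_j)(E_j)\ge0 .\tag{9}$$

*Step 1: a clock.* Let $\omega(q)$ be $1-q$ clipped to $[\frac12,\frac34]$. Choose $(z_l)_{l\in\mathbb Z}$ with
$$z_0=0,\qquad q_l=(1+e^{-z_l})^{-1},\qquad z_{l+1}=z_l+\eta\,\omega(q_l).$$
The update map is continuous and onto, so the sequence extends to negative $l$.

Put $\gamma_l=\gamma(q_l,\omega(q_l))$ and $\theta_l=\omega(q_l)-\omega(q_{l+1})\ge0$. Then $\sum_l\theta_l=\frac14$. If $\theta_l>0$, then $q_l<\frac12$ and $q_{l+1}>\frac14$. In that case $z_l\in[-3,0)$ and $-N\le l<0$, where $N=\lceil6/\eta\rceil\le6n$.

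The function $q\mapsto\gamma(q,\omega(q))$ has slope at most $-\frac13$. Indeed, its derivative is $-\frac12+q-\frac32q^2$ on $(\frac14,\frac12)$, and is $-1+q\omega(q)\le-\frac12$ outside that interval. Each step increases $z_l$ by at least $\eta/2$. Hence $\gamma_l$ is decreasing, and there is an absolute $c_0\in(0,1]$ such that
$$|\gamma_{l'}-\gamma_l|\ge c_0\min\{1,\eta|l'-l|\}\quad\text{for all }l',\text{ whenever }\theta_l>0 .\tag{10}$$

*Step 2: staggered clocks.* For each $i=K-n+1,\dots,K+N$, add a binary prompt of weight $m=16\eta\Lambda/c_0$ whose expert answers $1$. Its initial log-odds are $z_{1-i}$, and its reward in round $k$ is $\omega(q_{k-i})y$. Its log-odds in round $k$ are therefore $z_{k-i}$. There are at most $7n$ clocks, and $|z_{1-i}|\le7T$.

Let $A_j=m\sum_i\theta_{j-i}$. Then $A_j\le m/4$, with equality for $K-n\le j<K$, and $\sum_jA_j\le7nm/4$. By (10), the clocks contribute
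$$m\sum_i|\gamma_{k-i}-\gamma_{j-i}|\,\theta_{j-i}\ge c_0A_jd_{jk}$$
to $I_{jk}$.

The original prompts contribute zero when $j<K-n$. Otherwise, by (8), their contribution has magnitude at most $2\eta\Lambda d_{jk}=\frac12c_0A_jd_{jk}$. Finally, the original prompts and the clocks together contribute at most $2A_j$ in magnitude to $\widehat G_j(E_j)$.

*Step 3: a balancing prompt.* Add one more binary prompt whose expert answers $1$. Give it weight $\mu=Cmn$, for a large absolute constant $C$, and initial log-odds $-2T$. Its reward in round $k$ is $B_ky$. Set $B_1=\frac12$, and choose $B_{j+1}$ recursively so that $\widehat G_j(E_j)=0$. This is a linear equation in $B_{j+1}$, because $\widehat G_j$ depends only on $B_1,\dots,B_j$.

As long as these earlier values lie in $[\frac14,\frac34]$, the model answers $1$ with probability at most $e^{-T}$. The coefficient $\gamma$ of this prompt is then at least $\frac12$. Thus
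$$|B_{j+1}-B_j|\le4A_j/\mu\le\eta/C,\qquad \sum_j|B_{j+1}-B_j|\le7/C .$$
For $C\ge28$, induction shows that every $B_k$ lies in $[\frac14,\frac34]$.

Between rounds $j$ and $k$, the reward coefficient changes by at most $7d_{jk}/C$, and the model probability changes by at most $e^{-T}d_{jk}$. This prompt therefore contributes at most $4(7/C+e^{-T})A_jd_{jk}$ in magnitude to $I_{jk}$. For large $C$ and $T$, this is at most $\frac12c_0A_jd_{jk}$. We have proved (9).

*Step 4: optimality.* By (9), $\widehat G_k(E_j)\ge0$ for $j<k$ and $\widehat G_k(E_j)\le0$ for $j\ge k$. Hence $\widehat G_k(F_j)\le\widehat G_k(F_k)$ for all $j$. Moreover, $\widehat G_k(F_k)\ge\mu/8-\eta n\Lambda\ge0$. Define
$$\mathcal R=\operatorname{conv}\{0,F_1,\dots,F_K\}+\operatorname{conv}(\{0\}\cup W)+\{\text{baselines}\}.$$
This class satisfies Assumption 3.1, and $\widehat G_k(r-F_k)\le0$ for all $r\in\mathcal R$. If the $k$-th iterate is the scripted policy, the centered $F_k$ is therefore the unique maximizer in (1). Induction on $k$ gives the trajectory.

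The added weight is $O(mn)=O(\eta n\Lambda)$, and all added initial log-odds are $O(T)$ in magnitude. This gives the cost bound. ∎

### B.2 Detailed Proof

Let $C_0$ be a large absolute constant, fixed last.

First suppose $T\le C_0D$. Take one binary prompt whose expert answers $1$, with initial log-odds $-C_0D$. Let $\mathcal R=\{wy:0\le w\le1\}+\{\text{baselines}\}$. The log-odds remain nonpositive for $K$ rounds, so every mixture of iterates has gap at least $\frac12$. This proves all three parts in this case.

From now on $T>C_0D$. The implied constants below do not depend on $C_0$.

**Part (a).** Let $\epsilon=\sqrt{D/T}$ and $n=\lceil2/\eta\rceil$. Take three binary prompts of weight $1$. The probabilities of response $1$ are $(\frac12,1,1)$ under the expert and $(\frac12,\delta,\delta)$ under $\pi_1$, where $\delta=\frac1{32}$. Identify a reward with its three coefficients of $y$, and set
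$$\mathbf e=(-1,2,-2),\qquad u=(1,1,-1),\qquad g_k=\epsilon(k-K+n)_+/n,\qquad f_k=g_k\mathbf e,\qquad W=\{u/2\}.$$
By round $k$ the log-odds have moved by $Z_k\mathbf e$, where $Z_k=\eta\sum_{j<k}g_j$. Since $1\le\eta(n-1)<2$, we have $0\le Z_k\le g_k\le\epsilon$ and $Z_K\ge\epsilon/2$.

For small $\epsilon$, a Taylor expansion gives
$$J(\pi_k,u)=\big(\tfrac14-4\delta(1-\delta)\big)Z_k+O(Z_k^2)\in[Z_k/8,\,Z_k/4].$$
By (7),
$$G_k(u)=J(\pi_k,u)-g_k\big(-\tfrac12+2(1-\delta^2)+O(\epsilon)\big)\le Z_k/4-g_k\le0 .$$

The quantity $G_k(\mathbf e)$ is a fixed smooth function of $(Z_k,g_k)$ that vanishes at the origin. Both arguments are $O(\epsilon)$ and change by $O(\eta\epsilon)$ per round. Hence (8) holds with $\Lambda=O(\epsilon^2)$.

Since $\eta n\le3$, Lemma B.1 gives an instance of weight $O(1)$ and cost $O(1+\epsilon^2T)=O(D)$. On it,
$$\mathrm{Gap}(\pi_K)\ge J(\pi_K,u/2)\ge\epsilon/32 .$$

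**Rotors.** Parts (b) and (c) share a construction. Let $L=D+\log T$ in part (b), and $L=D+T^{2/5}$ in part (c). Put
$$\tau=(T^2L)^{1/3},\qquad \xi=L/\tau,\qquad \nu=D/L .$$
Then
$$\nu\xi=\varepsilon(L),\qquad \nu\xi^2/\tau=D/T^2.\tag{11}$$
By increasing $C_0$, we can make $L$ as large and $\xi$ as small as needed, with $\log T\le L\le\tau\le T$. In particular, $1/\tau=\xi/L$ is an arbitrarily small multiple of $\xi$.

A *rotor* has parameters $(\nu',\alpha,\xi')$, where $\alpha\in\{0,\frac14\}$ and $\xi'\in\{0,\xi\}$. It consists of four prompts of weight $\nu'$, indexed by phases $\varphi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. Each has responses $\{0,1,*\}$, and the expert answers $*$. At phase $\varphi$, put
$$c_k=\cos(\eta k/\tau+\varphi),\qquad s_k=\tfrac12+\alpha c_k .$$
Over the four phases, $\sum_\varphi c_k=0$ and $\sum_\varphi c_k^2=2$. The scripted rewards are
$$f_k(0)=0,\qquad f_k(1)=w_k:=\frac{\operatorname{logit}s_{k+1}-\operatorname{logit}s_k}\eta,\qquad f_k(*)=g_k:=-\xi'c_k .$$
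They satisfy $|w_k|\lesssim\alpha/\tau$, $|w_{k+1}-w_k|\lesssim\eta\alpha/\tau^2$ and $|g_{k+1}-g_k|\le\eta\xi'/\tau$. For large $C_0$ they have range at most $\frac12$.

Initialize with $\pi_1(1)/\pi_1(0)=s_1/(1-s_1)$ and $\pi_1(*)/\pi_1(0)=e^{-8L}$. The rotor costs $O(\nu'L)$. Conditional on not answering $*$, the policy $\pi_k$ answers $1$ with probability exactly $s_k$.

Summing the cosines gives $|\eta\sum_{j<k}g_j|\le3\xi\tau=3L$. Therefore $\delta_k:=\pi_k(*)$ satisfies $\delta_k\le e^{-5L}\le T^{-5}$ and $|\delta_{k+1}-\delta_k|\lesssim\eta T^{-5}$.

For a test function with values $(0,u_1,u_*)$, one prompt contributes the following, per unit weight:
$$\text{to }J:\quad(1-\delta_k)(u_*-s_ku_1),\tag{12}$$
$$\text{to }G_k:\quad\gamma(\delta_k,g_k-s_kw_k)(u_*-s_ku_1)-(1-\delta_k)s_k(1-s_k)w_ku_1.\tag{13}$$
Formula (13) follows from (7) by conditioning on whether the response is $*$. It equals
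$$(1+\tfrac12\xi'c_k)(u_*-s_ku_1)+O(1/\tau)\qquad\text{when }|u_1|,|u_*|\le1.\tag{14}$$

We now check (8) with $n=K$. In (13), the coefficient of $u_*$ is $1+O(\xi'+\alpha/\tau+T^{-5})$, and it changes by $O(\eta(\xi'+\alpha/\tau+T^{-5}))$ per round. The coefficient of $u_1$ is $O(1)$, and it changes by $O(\eta)$ per round.

For the test function $f_{j+1}-f_j$, we have $u_*=O(\eta\xi'/\tau)$ and $u_1=O(\eta\alpha/\tau^2)$. The values $u_*$ sum to zero over the phases, so the leading coefficient $1$ cancels. Since $T^{-5}\xi'\le\xi'^2$ and $\xi'\le1$, the first two conditions of (8) hold with
$$\Lambda=O\big(\nu'(\xi'^2/\tau+\alpha/\tau^2)\big).\tag{15}$$
The same cancellation gives $|G_k(f_k)|\lesssim\nu'(\xi'^2+\alpha/\tau)$. This implies the third condition, because $\tau\le T$. For a script with several rotors, the values of $\Lambda$ add.

**Part (b).** Use a *hidden* rotor with parameters $(\nu,0,\xi)$ and a *visible* rotor with parameters $(4\nu\xi,\frac14,0)$. By (11) and (15), we can take $\Lambda\lesssim D/T^2+D/\tau^3\lesssim D/T^2$.

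For each phase $\varphi$, define $u^\varphi$ as follows:

- $(u_1,u_*)=(1,\frac38)$ on the visible prompt of phase $\varphi$;
- $(u_1,u_*)=(0,1)$ on the hidden prompt of phase $\varphi$;
- $(u_1,u_*)=(0,-1)$ on the hidden prompt of the opposite phase;
- zero elsewhere.

The witnesses are the four functions $u^\varphi/2$. With $c_k$ evaluated at phase $\varphi$, formulas (12) and (14) give
$$J(\pi_k,u^\varphi)=\nu\xi(-\tfrac12-c_k)+O(\nu T^{-5}),$$
$$G_k(u^\varphi)=\nu\xi(-\tfrac12-c_k)+\nu\xi c_k+O(\nu/\tau)=-\tfrac12\nu\xi+O(\nu/\tau)<0 .$$
Lemma B.1 applies. The total weight is $O(\nu+T\Lambda)=O(1)$, and the cost is $O(\nu L+T^2\Lambda)=O(D)$.

In every round, some phase has $c_k\le-1/\sqrt2$. Hence $\mathrm{Gap}(\pi_k)\ge\nu\xi/10=\varepsilon(L)/10$ for all $k\le K$.

**Part (c).** Use a single rotor with parameters $(\nu,\frac14,\xi)$. Since $L\ge T^{2/5}$,
$$\frac\nu{\tau^2}=\frac D{L^{5/3}T^{4/3}}\le\frac D{T^2}.$$
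By (11) and (15), we can again take $\Lambda\lesssim D/T^2$.

Let $u$ have $(u_1,u_*)=(1,\frac12+\frac\xi{32})$ on all four prompts, and set $W=\{u/2\}$. Then $u_*-s_ku_1=\frac\xi{32}-\frac{c_k}4$. By (12) and (14),
$$J(\pi_k,u)=\tfrac18\nu\xi+O(\nu T^{-5}),$$
$$G_k(u)=\nu\sum_\varphi\Big(1+\frac{\xi c_k}2\Big)\Big(\frac\xi{32}-\frac{c_k}4\Big)+O(\nu/\tau)=-\tfrac18\nu\xi+O(\nu/\tau)<0 .$$
Lemma B.1 gives an instance of weight $O(1)$ and cost $O(D)$. On it, the single reward $u/2\in\mathcal R$ satisfies $J(\pi_k,u/2)\ge\varepsilon(L)/20$ for every $k\le K$. Since $J$ is affine in the policy, the same bound holds for every convex combination of $\pi_1,\dots,\pi_K$. ∎
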